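# A SELF-ADAPTIVE VISCOSITY METHOD FOR THE SPLIT FEASIBILITY PROBLEM WITH A KNOWN CONTRACTION COEFFICIENT ON THE SOLUTION SET ONLY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Viscosity methods for the split feasibility problem select a solution by means of a mapping $f$ that is a contraction on the whole space. Yet the variational inequality they solve involves $f$ only on the solution set $\Omega$. We add a rollback test to the inertial self-adaptive method of Pham and Vu. We prove strong convergence in real Hilbert spaces when $\Omega$ is nonempty, $f$ is continuous at the points of $\Omega$, and the restriction of $f$ to $\Omega$ is a contraction with a known coefficient. No monotonicity or growth condition outside $\Omega$, no error bound and no operator norm is needed. The method stores a growing list of checkpoints. Under a local Hölder error bound and local Lipschitz continuity, explicit parameters give finitely many rollbacks and a polynomial rate. The coefficient cannot be dispensed with: in $\ell^2$, every deterministic method that uses only evaluations of the data and converges for all global contractions is unbounded on some problem where $f$ is nonexpansive and constant on $\Omega$.

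**KEYWORDS:** Split feasibility problem; Variational inequality; Viscosity method; Hilbert spaces; Strong convergence

## 1. Introduction

Consider real Hilbert spaces $H_0,H_1$, nonempty closed convex sets $C\subset H_0$ and $Q\subset H_1$, and a bounded linear operator $F:H_0\to H_1$. The *split feasibility problem* of Censor and Elfving [1] asks for a point of

$$\Omega=\{u\in C: Fu\in Q\}.\tag{SFP}$$

It models, among other tasks, treatment planning in radiation therapy [2]. Byrne [3] introduced the CQ algorithm for it, and López et al. [4] gave a step size that avoids $\|F\|$. Pham and Vu [5] followed an inertial self-adaptive CQ step $z^k$ by Moudafi's viscosity step [6],

$$x^{k+1}=\alpha_kf(x^k)+(1-\alpha_k)z^k.$$

Their Theorem 3.1 states that, if $f$ is a contraction on $H_0$, the iterates converge strongly to the solution of

$$u^*\in\Omega,\qquad \langle u^*-f(u^*),u-u^*\rangle\ge0\quad\forall u\in\Omega.\tag{VIP}$$

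One parameter condition has to be added to that statement; see Remark 3.1.

Problem (VIP) has a unique solution as soon as $f$ is a contraction on the nonempty set $\Omega$. Restricted hypotheses of this kind are common, for example coercivity on the kernel of a constraint [7]. The Hilbert space convergence theorems that we know ask for more. Hybrid steepest descent [8] and the Meir–Keeler version of the viscosity method [9] impose their hypothesis on a set containing the iterates. Recent work weakens the restrictions on inertia [10], or allows a convex objective [11] or a monotone operator [12] under conditions on a penalty function. In [11] and [12], convexity or monotonicity is still required at infeasible points.

The closest results are those of Fukushima [13] and Cegielski, Gibali, Reich and Zalas [14]. They assume strong monotonicity on a neighbourhood of the feasible set and a coercivity condition far from it, and they work in finite dimension. In infinite dimension, a bounded sequence with vanishing residuals may stay far from $\Omega$. The residuals then neither place the iterates where $f$ behaves well nor bound the error of an approximate projection onto $\Omega$.

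This paper proves strong convergence when $f$ is continuous at the points of $\Omega$ and is a contraction, with a known coefficient, on $\Omega$ alone (Theorem 3.1 and Corollary 3.1). The same theorem covers the problems of [5], for which no coefficient has to be known. Theorem 3.2 gives a rate under a local error bound and local Lipschitz continuity. Theorem 3.3 shows that no deterministic method in $\ell^2$ handles the larger class without information on the coefficient.

The estimates in Lemmas 3.1–3.3 adapt the usual viscosity analysis [4]–[6]. The new ingredient is the rollback test. Its analysis is modelled on finite injury arguments in computability theory [15] and on backtracking in noisy search [16]. Theorem 3.3 uses Nemirovsky's device of choosing an orthonormal system in response to the queries [17].

## 2. Preliminaries

We denote strong and weak convergence by $\to$ and $\rightharpoonup$, and the distance from $x$ to a set $S$ by $d(x,S)$. We put $t_+=\max\{t,0\}$. In a real Hilbert space,

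$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle.\tag{1}$$

The residual of (SFP) is

$$r(x)=d(x,C)+d(Fx,Q).$$

It is convex and Lipschitz, hence weakly lower semicontinuous, and it vanishes exactly on $\Omega$.

**Lemma 2.1** (see [18]). *The metric projection $P_S$ onto a nonempty closed convex set $S$ is nonexpansive. For $p\in S$, we have $p=P_Sx$ if and only if $\langle x-p,u-p\rangle\le0$ for all $u\in S$.*

Thus the solutions of (VIP) are the fixed points of $P_\Omega f$.

**Lemma 2.2.** *Let $\Omega\ne\emptyset$, and let $g$ be a contraction on $H_0$ with coefficient $\sigma$. For each $a\in H_0$ there is a unique point $R(a)$ with $R(a)=P_\Omega(g(R(a))+a)$, and $\|R(a)-R(b)\|\le\|a-b\|/(1-\sigma)$.*

*Proof.* Existence and uniqueness follow from Banach's theorem. Lemma 2.1 gives $\|R(a)-R(b)\|\le\sigma\|R(a)-R(b)\|+\|a-b\|$. ∎

**Lemma 2.3.** *Let $c,\alpha_i\in(0,1]$ and $b,E_i\ge0$. If $E_{i+1}\le(1-c\alpha_i)E_i+\alpha_ib$ for $j\le i\le k$, then*

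$$E_{k+1}\le\exp\Big(-c\sum_{i=j}^k\alpha_i\Big)E_j+b/c.$$

*Proof.* Iterate $E_{i+1}-b/c\le(1-c\alpha_i)(E_i-b/c)$ and use $1-t\le\exp(-t)$. ∎

## 3. Main Results

To treat global and restricted contractions together, we write $f$ as a sum. Either term may be zero.

**Assumption 3.1.**

(A1) The operator $F$ is linear and bounded.

(A2) We have $f=g+h$, where $g$ is a contraction on $H_0$ with coefficient $\sigma\in[0,1)$, and $h:H_0\to H_0$ is continuous at every point of $\Omega$.

(A3) $\Omega\ne\emptyset$.

Continuity in (A2) means that $h(x)\to h(u)$ whenever $x\to u\in\Omega$ in $H_0$. With $R$ from Lemma 2.2, define

$$T=R\circ h:H_0\to\Omega.$$

The fixed points of $T$ are exactly the solutions of (VIP). If $g=0$, then $T=P_\Omega f$. The algorithm uses none of $T$, $\sigma$ and $\|F\|$.

The iterations are grouped into blocks $I_m=\{k_m,\dots,k_{m+1}-1\}$, and the value of $h$ is held fixed within a block. The algorithm keeps a list of checkpoints $s_0,\dots,s_n$. We call $n$ the *level*.

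**Algorithm 1**

**Step 0.** Choose $\tau\in[0,1)$, $\eta\in(0,2)$ and a summable sequence $\{\varepsilon_n\}_{n\ge2}$ of positive numbers. Choose $\alpha_k\in(0,1)$, $\rho_k\in(0,2)$, $e_k\ge0$ and integers $1=k_1<k_2<\cdots$ such that

$$\alpha_k\to0,\qquad A_m:=\sum_{k\in I_m}\alpha_k\to\infty,\tag{$\alpha$}$$

$$\frac{\alpha_k(1+e_k)}{\rho_k(2-\rho_k)}\to0.\tag{$\rho$}$$

Take $x^0,x^1\in H_0$, and put $s_0=x^1$, $n=0$, $k=1$.

**Step 1.** Put $w^k=x^k+\theta_k(x^k-x^{k-1})$, where $\theta_k\ge0$ satisfies

$$\delta_k:=\theta_k\|x^k-x^{k-1}\|=o(\alpha_k).\tag{$\theta$}$$

**Step 2.** Put $q^k=Fw^k-P_QFw^k$ and $y^k=w^k-\gamma_kF^*q^k$, where $\gamma_k=0$ if $q^k=0$, and otherwise

$$\gamma_k=\rho_k\frac{\|q^k\|^2}{\|F^*q^k\|^2+e_k}.\tag{$\gamma$}$$

**Step 3.** Put $z^k=y^k+\eta(P_Cy^k-y^k)$.

**Step 4.** Put $\tilde x^{k+1}=\alpha_k\big(g(x^k)+h(s_n)\big)+(1-\alpha_k)z^k$.

**Step 5.** If $k$ is not the last index of a block, put $x^{k+1}=\tilde x^{k+1}$. Otherwise, *accept* the block if $n\le1$ or

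$$\|\tilde x^{k+1}-s_n\|+r(\tilde x^{k+1})\le\tau\|s_n-s_{n-1}\|+\varepsilon_n,\tag{Test}$$

and *reject* it if not.

- On acceptance, put $x^{k+1}=s_{n+1}=\tilde x^{k+1}$ and increase $n$ by one.
- On rejection, put $x^{k+1}=s_{n-2}$, delete $s_{n-1}$ and $s_n$, and decrease $n$ by two.

**Step 6.** Increase $k$ by one and return to Step 1.

**Remark 3.1.** Blocks with $A_m\to\infty$ exist whenever $\sum\alpha_k=\infty$. Condition $(\theta)$ is met by choosing $\theta_k$ so that $\delta_k\le\alpha_k^2$. Given $(\alpha)$, condition $(\rho)$ holds if $\{e_k\}$ is bounded and $\{\rho_k\}$ stays in a compact subset of $(0,2)$.

In [5], only $\rho_k\in(0,2)$ and $e_k>0$ are required, and this is not enough. Take $H_0=H_1=C=\mathbb R$, $Q=[1,\infty)$, $F=I$ and $f=0$, with $x^1=0$, $\theta_k=0$, $e_k=1$ and $\rho_k=\alpha_k/2$. The iterates of [5] satisfy $0\le x^{k+1}\le(1-\alpha_k)x^k+\alpha_k/2$. Hence $x^k\le1/2$ for all $k$, whereas $u^*=1$.

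Assumption 3.1 is in force in the next three lemmas. Let $n_m$ be the level during block $m$. By Step 5, this block starts at the checkpoint $x^{k_m}=s_{n_m}$. We write

$$a_m=h(x^{k_m}),\qquad \hat x^m=\tilde x^{k_{m+1}},\qquad c=1-\sigma,$$

and call $\hat x^m$ the *end point* of the block. We also put

$$\Delta_k=\frac{\|q^k\|^4}{\|F^*q^k\|^2+e_k},\qquad D_k=\rho_k(2-\rho_k)\Delta_k+\eta(2-\eta)d(y^k,C)^2,$$

with $\Delta_k=0$ if $q^k=0$.

**Lemma 3.1.** *The step size is well defined, and $\|z^k-p\|^2\le\|w^k-p\|^2-D_k$ for all $p\in\Omega$. Moreover,*

$$\|z^k-w^k\|+d(w^k,C)\le4\sqrt{\Delta_k}+3d(y^k,C),\qquad \|q^k\|^4\le\Delta_k\big(\|F\|^2\|q^k\|^2+e_k\big).\tag{2}$$

*Proof.* Lemma 2.1 gives $\langle F^*q^k,w^k-p\rangle\ge\|q^k\|^2$. In particular, $F^*q^k\ne0$ when $q^k\ne0$. Since $\gamma_k\|q^k\|^2=\rho_k\Delta_k$ and $\|y^k-w^k\|^2\le\rho_k^2\Delta_k$, we obtain

$$\|y^k-p\|^2\le\|w^k-p\|^2-\rho_k(2-\rho_k)\Delta_k.$$

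Likewise, $\langle y^k-P_Cy^k,y^k-p\rangle\ge d(y^k,C)^2$ yields

$$\|z^k-p\|^2\le\|y^k-p\|^2-\eta(2-\eta)d(y^k,C)^2.$$

The first part of (2) follows from $\|y^k-w^k\|\le2\sqrt{\Delta_k}$ and $\|z^k-y^k\|\le2d(y^k,C)$. The second follows from the definition of $\Delta_k$. ∎

**Lemma 3.2.** *For $p\in\Omega$ and $k\in I_m$, put*

$$b_k(p)=\frac{\delta_k}{\alpha_k}\big(2\|x^k-p\|+\delta_k\big)+2\langle g(p)+a_m-p,\tilde x^{k+1}-p\rangle-\frac{1-\alpha_k}{\alpha_k}D_k.$$

*Then*

$$\|\tilde x^{k+1}-p\|\le(1-c\alpha_k)\|x^k-p\|+\alpha_k\|g(p)+a_m-p\|+\delta_k,\tag{3}$$

$$\|\tilde x^{k+1}-p\|^2\le\exp\Big(-c\sum_{i=k_m}^k\alpha_i\Big)\|x^{k_m}-p\|^2+\frac1c\max_{i\in I_m}b_i(p)_+.\tag{4}$$

*Proof.* We have

$$\tilde x^{k+1}-p=\big[\alpha_k(g(x^k)-g(p))+(1-\alpha_k)(z^k-p)\big]+\alpha_k(g(p)+a_m-p).$$

By Lemma 3.1, $\|z^k-p\|^2\le(\|x^k-p\|+\delta_k)^2-D_k$. The triangle inequality now gives (3). By (1), the convexity of $\|\cdot\|^2$ and $\sigma^2\le\sigma$,

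$$\|\tilde x^{k+1}-p\|^2\le(1-c\alpha_k)\|x^k-p\|^2+\alpha_kb_k(p).$$

Inside a block $x^{k+1}=\tilde x^{k+1}$, so Lemma 2.3 gives (4). ∎

**Lemma 3.3.** *Let $M$ be an infinite set of block indices along which $x^{k_m}\to s$ and $a_m\to h(s)$. Then $\hat x^m\to Ts$ along $M$. If also $Ts=s$, then $\max_{k\in I_m}\|\tilde x^{k+1}-s\|\to0$ along $M$.*

*Proof.* Put $p=Ts$, and consider only indices $k\in I_m$ with $m\in M$. There is a constant $K$ with $\|g(p)+a_m-p\|+\delta_k/\alpha_k\le K$. By (3),

$$\|\tilde x^{k+1}-p\|\le\max\{\|x^k-p\|,K/c\}.$$

The starting points $x^{k_m}$ are bounded. Hence so are $x^k$, $\tilde x^{k+1}$, $w^k$, $z^k$ and $q^k$.

We claim that $\limsup b_k(p)\le0$. Otherwise $b_k(p)\ge b>0$ along a subsequence. The first two terms of $b_k(p)$ are bounded, so $D_k=O(\alpha_k)$ along this subsequence. By $(\rho)$ and $(\alpha)$,

$$(1+e_k)\Delta_k\to0,\qquad d(y^k,C)\to0.$$

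Then (2) gives $r(w^k)\to0$ and $z^k-w^k\to0$. Also $\|\tilde x^{k+1}-z^k\|=O(\alpha_k)$, and therefore $r(\tilde x^{k+1})\to0$. Along a further subsequence, $\tilde x^{k+1}\rightharpoonup\bar u\in\Omega$. Since $p=P_\Omega(g(p)+h(s))$ and $a_m\to h(s)$, we obtain

$$b\le2\langle g(p)+h(s)-p,\bar u-p\rangle\le0,$$

a contradiction.

Thus the last term of (4) tends to zero along $M$. The first assertion follows because $A_m\to\infty$. The second follows because $x^{k_m}\to p$ when $Ts=s$. ∎

**Theorem 3.1.** *Let Assumption 3.1 hold, and let $\{x^k\}$ be produced by Algorithm 1. At least one of the following is true.*

(a) *The sequence $\{x^k\}$ converges strongly to a solution of* (VIP).

(b) *A subsequence converges strongly to a point $v\in\Omega$ with $\|T^2v-Tv\|>\tau\|Tv-v\|$.*

*In particular, if the number $\tau$ of Step 0 satisfies*

$$\|Tu-Tv\|\le\tau\|u-v\|\quad\forall u,v\in\Omega,\tag{5}$$

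*then* (VIP) *has a unique solution $u^*$, and $x^k\to u^*$.*

*Proof.* We use two consequences of Step 5. First, $n_{m+1}$ equals $n_m+1$ or $n_m-2$. Second, for $1\le j\le n_m$, the checkpoint $s_j$ present during block $m$ is the end point of the latest earlier block of level $j-1$. That block was accepted, and $s_0,\dots,s_{j-1}$ have not changed since. We write $s_j^m$ for this checkpoint.

**Case 1.** The number $\ell=\liminf n_m$ is finite.

Choose $m_0$ with $n_m\ge\ell$ for all $m\ge m_0$. Then $s_\ell^m$ equals a fixed point $s\in H_0$ for all $m\ge m_0$. Let

$$M_j=\{m\ge m_0:n_m=\ell+j\},\qquad j=0,1,2.$$

The set $M_0$ is infinite. Each block in $M_0$ is accepted, since the level cannot drop below $\ell$, so $M_1$ is infinite. Each block $m>m_0$ in $M_0$ is immediately preceded by a rejected block of level $\ell+2$. Hence $M_2$ contains infinitely many rejected blocks.

We apply Lemma 3.3 three times.

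- Along $M_0$, we have $x^{k_m}=s$ and $a_m=h(s)$. Hence $\hat x^m\to v:=Ts\in\Omega$. Since $M_0$ is infinite, the index of its latest block before $m$ tends to infinity with $m$. Therefore $s^m_{\ell+1}\to v$ along $M_1\cup M_2$.
- Along $M_1$, we have $x^{k_m}=s^m_{\ell+1}\to v$, and $a_m\to h(v)$ by (A2). Hence $\hat x^m\to Tv$. Since $M_1$ is infinite, $s^m_{\ell+2}\to Tv$ along $M_2$.
- Along $M_2$, we have $x^{k_m}\to Tv\in\Omega$ and $a_m\to h(Tv)$. Hence $\hat x^m\to T^2v\in\Omega$ and $r(\hat x^m)\to0$.

Passing to the limit in the failed tests along $M_2$, we find

$$\|T^2v-Tv\|\ge\tau\|Tv-v\|+\varepsilon_{\ell+2}.$$

As $x^{k_m}\to v$ along $M_1$, statement (b) holds.

**Case 2.** $n_m\to\infty$.

For each $j$, the checkpoint $s_j^m$ eventually takes a final value $\bar s_j$. Define

$$\lambda_2=\|\bar s_2-\bar s_1\|,\qquad \lambda_{j+1}=\tau\lambda_j+\varepsilon_j\quad(j\ge2).$$

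Then $\sum\lambda_j\le(\lambda_2+\sum\varepsilon_j)/(1-\tau)<\infty$. Every checkpoint of index at least $3$ has passed (Test) against its two present predecessors. Once $s_1$ and $s_2$ are final, induction on $j$ therefore gives

$$\|s_j^m-s_{j-1}^m\|+r(s_j^m)\le\lambda_j,\qquad 3\le j\le n_m.$$

Consequently, for each fixed $j\ge2$ and all large $m$,

$$\|x^{k_m}-\bar s_j\|\le\sum_{i>j}\lambda_i,\qquad r(x^{k_m})\le\lambda_{n_m}.$$

So $\{x^{k_m}\}$ is a Cauchy sequence, and its limit $u$ belongs to $\Omega$.

By (A2), $a_m\to h(u)$, and Lemma 3.3 gives $\hat x^m\to Tu$. Infinitely many blocks are accepted, and for these $\hat x^m=x^{k_{m+1}}$. Hence $Tu=u$, so $u$ solves (VIP). The second assertion of Lemma 3.3 now gives $\tilde x^k\to u$. Each $x^k$ is either $\tilde x^k$ or the starting point of a block, so $x^k\to u$. Statement (a) holds.

Finally, (5) excludes (b), because $v$ and $Tv$ lie in $\Omega$. It also allows at most one fixed point of $T$. ∎

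**Corollary 3.1.** *Assume* (A1) *and* (A3). *Algorithm 1 converges strongly to the unique solution of* (VIP) *in each of the following cases.*

(i) *The mapping $f$ is continuous at the points of $\Omega$, and $\|f(u)-f(v)\|\le\tau\|u-v\|$ for $u,v\in\Omega$. We take $g=0$ and $h=f$.*

(ii) *The mapping $f$ is a contraction on $H_0$ with an unknown coefficient. We take $g=f$, $h=0$ and $\tau=0$.*

(iii) *Condition* (A2) *holds, and $h$ is $\tau(1-\sigma)$-Lipschitz on $\Omega$.*

*Proof.* In case (iii), Lemma 2.2 gives (5). Cases (i) and (ii) are instances of (iii). ∎

**Remark 3.2.** Let $G:H_0\to H_0$ be continuous at the points of $\Omega$. Suppose that it is $\mu$-strongly monotone and $L$-Lipschitz on $\Omega$, with known constants $0<\mu\le L$. Case (i) applies to $f=I-\mu L^{-2}G$ with $\tau=\sqrt{1-\mu^2/L^2}$. The limit solves the variational inequality for $G$ over $\Omega$, although $G$ need not be monotone on any neighbourhood of $\Omega$.

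For regular problems and suitable parameters, the rollback eventually stops.

**Theorem 3.2.** *Let Assumption 3.1 and* (5) *hold. Suppose that, on a ball centred at $u^*$, the mapping $h$ is Lipschitz and $d(x,\Omega)\le\kappa\,r(x)^\nu$ for some $\kappa>0$ and $\nu\in(0,1]$. Fix $\beta\in(0,1)$ and take*

$$\alpha_k=(k+1)^{-\beta},\quad \rho_k=1,\quad e_k=0,\quad \delta_k\le\alpha_k^2,\quad \varepsilon_n=n^{-2},\quad k_m=m-2+\lfloor\exp\sqrt m\rfloor.$$

*Then only finitely many blocks are rejected, and*

$$\|x^k-u^*\|=O\big(k^{-\beta\nu/(4-2\nu)}\big).$$

*The first $k$ iterations use $O(\log^2k)$ checkpoints and evaluations of $h$.*

*Proof.* We have $k_m\sim\exp\sqrt m$ and $A_m\sim k_m^{1-\beta}/(2\sqrt m)$. This verifies $(\alpha)$ and gives the last assertion. Put $\zeta_m=\alpha_{k_m}^{\nu/(4-2\nu)}$. This sequence decreases, and

$$\zeta_{m-1}/\zeta_m\to1,\qquad \zeta_m=o(m^{-2}),\qquad \exp(-cA_m)=o(\zeta_m^2).$$

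By (5), Case 2 of the preceding proof occurs. Thus $n_m\to\infty$ and $x^k,\tilde x^k\to u^*$. Below, all indices are large, and $K$ denotes constants independent of them.

By Lemma 2.2, $T$ is Lipschitz near $u^*$. Comparing $x,y$ with their projections onto $\Omega$ and using (5), we get

$$\|Tx-Ty\|\le\tau\|x-y\|+K\big(d(x,\Omega)+d(y,\Omega)\big)\quad\text{for }x,y\text{ near }u^*.\tag{6}$$

Let $p_m=Tx^{k_m}$ and $k\in I_m$. The vectors $g(p_m)+a_m-p_m$ are bounded. By Lemma 2.1, the inner product in $b_k(p_m)$ is at most $Kd(\tilde x^{k+1},\Omega)$. Since $e_k=0$, (2) gives $r(\tilde x^{k+1})\le K(\sqrt{D_k}+\alpha_k)$. The error bound and maximization over $D_k\ge0$ yield

$$b_k(p_m)\le K\alpha_k^\nu+KD_k^{\nu/2}-\frac{D_k}{2\alpha_k}\le K\alpha_k^{\nu/(2-\nu)}.$$

It follows from (4) that

$$\|\hat x^m-p_m\|\le K\zeta_m,\qquad \|\tilde x^{k+1}-p_m\|\le\|x^{k_m}-p_m\|+K\zeta_m.\tag{7}$$

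Consider the test at the end of block $m$, and let $n=n_m$. The points $s_{n-1},s_n,\hat x^m$ are end points of blocks that started at $s_{n-2},s_{n-1},s_n$, respectively. These blocks have indices at least $n-1$, since the level rises by at most one per block. By (7), the three points lie within $K\zeta_{n-1}$ of $Ts_{n-2},Ts_{n-1},Ts_n\in\Omega$, respectively. Hence (6) gives

$$\|\hat x^m-s_n\|+r(\hat x^m)\le\tau\|s_n-s_{n-1}\|+K\zeta_{n-1}.$$

For large $n$ we have $K\zeta_{n-1}\le n^{-2}$. All late blocks are therefore accepted.

Now $x^{k_m}=\hat x^{m-1}$ for large $m$. With $E_m=\|x^{k_m}-u^*\|$, (6) and (7) give

$$\|p_m-u^*\|\le\tau E_m+K\zeta_m,\qquad E_{m+1}\le\tau E_m+K\zeta_m.$$

Since $\tau\zeta_m/\zeta_{m+1}\to\tau<1$, the ratios $E_m/\zeta_m$ are bounded. The second part of (7) then gives $\|x^k-u^*\|\le K\zeta_m$ for $k\in I_m$. The rate follows because $k_{m+1}/k_m\to1$. ∎

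We next show that $\tau$ cannot be omitted from the input in Corollary 3.1(i). Let $H_0=H_1=C=\ell^2$ and $Q=\{0\}$, so that both projections are known.

At its $k$th step, a *deterministic method* chooses a point $\xi^k$ and one of the mappings $F,F^*,f$, as an arbitrary function of the earlier answers. It receives the exact value at $\xi^k$. It then outputs a point $\bar x^k$, which is an arbitrary function of the first $k$ answers. An algorithm with several evaluations per iteration fits this definition by outputting its latest iterate.

**Theorem 3.3.** *Suppose that the outputs of a deterministic method converge weakly to the solution of* (VIP) *whenever $\|F\|\le3$ and $f$ is an affine contraction on $\ell^2$. Then its outputs are unbounded on some problem in which $\|F\|\le3$ and $f$ is affine, nonexpansive and constant on $\Omega$.*

*Proof.* Let $\omega=\{(t_n,\mu_n)\}_{n\ge1}$, where $t_n\in\{1/2,2\}$ and $\mu_n\in(0,1]$. For an orthonormal sequence $\{v_n\}$, write $x_n=\langle x,v_n\rangle$ and define

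$$Fx=\sum_n(x_{n+1}-t_nx_n)v_n,\qquad f(x)=v_1+\sum_n(1-\mu_n)x_nv_n.\tag{8}$$

Then $\|F\|\le3$, $F^*x=\sum_nx_n(v_{n+1}-t_nv_n)$, and $f$ is nonexpansive.

We first attach a sequence $\{v_n\}$ to each $\omega$. Fix a unit vector $v_1$ and a rule that assigns to each finite list of vectors a unit vector orthogonal to them. When the method chooses $\xi^k$, let $v_{k+1}$ be the vector assigned to $v_1,\dots,v_k,\xi^1,\dots,\xi^k$. Answer the query by the appropriate formula, with the sum restricted to $n\le k$.

Since $\xi^k\perp v_n$ for all $n>k$, these answers are exact for the resulting problem (8). By induction, the first $k$ answers, and hence $\bar x^k$, depend only on the first $k$ terms of $\omega$.

Put $\pi_1=1$ and $\pi_{n+1}=t_n\pi_n$. Then

$$\Omega=\{x:x_n=x_1\pi_n\text{ for all }n\}.$$

Suppose that $\pi\in\ell^2$ and $\inf\mu_n>0$. Then $f$ is a contraction. For the solution $u$ of (VIP), the vector $u-f(u)$ is orthogonal to the subspace $\Omega$, which contains $\sum\pi_nv_n$. This gives $u_1\sum\mu_n\pi_n^2=1$, and hence

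$$\|u\|\ge\frac{\|\pi\|}{\sum_n\mu_n\pi_n^2}.\tag{9}$$

We now build $\omega$ in stages $j=1,2,\dots$. Suppose that its first $N$ terms are fixed, with $N=0$ initially. Put $B=1+\sum_{n\le N}\mu_n\pi_n^2$. Extend these terms provisionally as follows.

- Take $t_n=2$ for $N<n<L$, where $L>N$ is so large that $\pi_L>jB$.
- Take $t_n=1/2$ for $n\ge L$, so that $\pi\in\ell^2$.
- Take $\mu_n=\|\pi\|^{-2}$ for $n>N$.

For this extension, $f$ is a contraction and $\sum\mu_n\pi_n^2\le B$. By (9), $\|u\|>j$. Since $\bar x^k\rightharpoonup u$, there is $k\ge L$ with $\|\bar x^k\|>j$. Fix the first $k$ terms of the extension and pass to stage $j+1$.

The final sequence $\omega$ reproduces the output selected at every stage, so its outputs are unbounded. It also retains each selected value $\pi_L>j$, so $\pi$ is unbounded. Every $x\in\Omega$ therefore has $x_n=0$ for all $n$, and $f=v_1$ on $\Omega$. ∎

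**Remark 3.3.** By Theorem 3.3, no single deterministic method converges for all continuous $f$ that are contractions on $\Omega$. The theorem also applies to the algorithm of [5], under any deterministic parameter rule that makes it converge for all global contractions. That algorithm is then unbounded on a problem which Algorithm 1 solves with $g=0$, $h=f$ and $\tau=0$.

**Example 3.1.** We compare the two algorithms on an explicit problem. Let $H_0=H_1=C=\ell^2$, $Q=\{0\}$, and

$$Fx=\Big(0,\frac{x_2}2,\frac{x_3}3,\dots\Big),\qquad f(x)=\Big(1+\frac{x_1}2,2x_2,2x_3,\dots\Big).$$

Here $\Omega$ is the first coordinate axis, $f$ is a $\frac12$-contraction on $\Omega$, and $u^*=(2,0,0,\dots)$. For $i\ge2$, the $i$th unit vector has residual $1/i$ and distance $1$ from $\Omega$, so no error bound holds. The operator $I-f+tF^*F$ is not monotone for any $t>0$, since its diagonal entries $-1+t/i^2$ are eventually negative.

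Take $x^0=x^1=(1/i)_{i\ge1}$, $\alpha_k=1/(k+1)$, $\rho_k=e_k=1$ and $\theta_k=0$. By Corollary 3.1(i), Algorithm 1 with $\tau=1/2$ and $k_m=m!$ converges strongly to $u^*$.

With the same parameters, the iterates of [5] satisfy

$$x_i^{k+1}=\big(1+\alpha_k-(1-\alpha_k)\gamma_k/i^2\big)x_i^k,\qquad i\ge2.$$

Suppose that $\|x^k\|^2\le B$ for all $k$. Then $\gamma_k\le B$, and for $i^2>B$ the factor above is at least $(1+\alpha_k)(1-B/i^2)$. Multiplying over $k\le i^2$ gives

$$x_i^{i^2+1}\ge\frac{i^2+2}{2i}\Big(1-\frac B{i^2}\Big)^{i^2}\to\infty\quad\text{as }i\to\infty,$$

a contradiction. The iterates of [5] are therefore unbounded.

## 4. Conclusion

With a rollback test, the inertial self-adaptive viscosity method converges strongly on every consistent split feasibility problem, provided that $f$ is continuous at the points of $\Omega$ and is a contraction on $\Omega$ with a known coefficient (Theorem 3.1 and Corollary 3.1). Global contractions remain covered without knowledge of their coefficient. For the larger class, deterministic methods in $\ell^2$ cannot do without such information (Theorem 3.3). Under a local Hölder error bound and local Lipschitz continuity, explicit parameters give finitely many rollbacks and a polynomial rate (Theorem 3.2). We do not claim that this rate or the storage requirement is optimal.
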